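# Minimal Gain Overestimation for Near-Linear Ultimate Bounds in Sign-Based Adaptive Sliding Mode Control of Arbitrary Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much accuracy an adaptive sliding mode controller must give up to avoid overestimating its gain. The plant is a chain of integrators $y^{(r)}=v+w$, the output is sampled through a sign or saturating sensor, and the eventual bound $L$ on $|w|$ is unknown. Suppose that, for all $L$ above a fixed floor, a causal controller ultimately keeps $|v|\le CL$, where $C>1$. We prove that its ultimate bound on $|y|$ grows at least like $L^{1+r/\nu}$, where $\prod_{j=1}^r(1+\nu/j)=C$. Controllers reading one noisy sign per sample attain this order for every $C>1$ when $r=1$, and for every sufficiently large $C$ when $r\ge2$. Hence, for each order and all sufficiently small $\varepsilon>0$, the least overestimation factor compatible with an ultimate bound $O(L^{1+\varepsilon})$ is exactly $\prod_{j=1}^r\big(1+\frac{r}{j\varepsilon}\big)$.

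## I. Introduction

A sliding mode controller rejects a matched disturbance only while its switching gain dominates that disturbance, and surplus gain appears as chattering. When no bound is known, the gain must rise and fall with the disturbance. Koley and Roy [1] approach this problem for a chain of integrators with continuous control. Their disturbance observer has a non-monotonic gain, its switching term uses a sampled sign of the estimation error, and their ultimate bound is proportional to the unknown disturbance rate. Their design also contains unsaturated linear terms. We ask what accuracy the sign itself can deliver when the gain must not be overestimated.

Many adaptation laws let the gain decrease. They monitor the size of the sliding variable [2], [3], the equivalent control [4], [5], or the frequency of switching [6]. Barrier functions give a prescribed accuracy from exact continuous-time measurements [7], but this guarantee is lost under uniform sampling [8]. To our knowledge, it has not been determined which combinations of gain and accuracy are achievable.

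The closest results on limited measurements come from other areas. Quantizers with an adjustable range give input-to-state stability with nonlinear gains [9], [10], and finite alphabets cannot give an unstable plant a finite $\ell_p$ gain [11]. Adaptive delta modulators track a signal from one comparison per sample [12], [13]. For a first-order target of unknown speed, Paes Leme et al. [14] obtain a nearly optimal time-averaged error. These works do not give the optimal worst-case error when the control is limited to a multiple of the disturbance.

The contributions are as follows.

- A lower bound on the ultimate error of every state, in terms of the overestimation factor. It holds for all causal controllers with sampled saturating sensors, including time-varying and randomized ones (Theorem 1).
- For every order and every sufficiently large factor, a controller that matches the bound for output sensors, up to a constant, from the noisy sign of the output (Theorem 2).
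- For first order and every factor $C>1$, an explicit disturbance observer that matches the bound using the sign signal of [1] (Theorem 3).

Throughout, $\operatorname{sgn}0=1$, and bounds on measurable signals hold almost everywhere. For $C>1$ and an integer $m\ge1$, let $\nu_m(C)$ be the unique positive root $\nu$ of

$$\frac{(\nu+1)(\nu+2)\cdots(\nu+m)}{m!}=C. \tag{1}$$

## II. Problem Formulation

Consider the chain of [1] with zero nominal drift and unit input gain,

$$\dot x_1=x_2,\quad\dots,\quad \dot x_n=u+d(t).$$

To keep $u$ continuous, we design its rate. With $y=x_1$, $v=\dot u$, $w=\dot d$ and $r=n+1$,

$$y^{(r)}=v+w. \tag{2}$$

Equation (2) also describes a disturbance observer, with $r=1$, $y=d-\hat d$ and $v=-\dot{\hat d}$. With $r=n$, $v=u$ and $w=d$, it describes discontinuous control against a bounded disturbance. In each case $|v|$ plays the role of the switching gain.

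**Assumption 1.** The signal $w$ is measurable and locally bounded, and $|w(t)|\le L$ for all large $t$. Neither $L$ nor the time from which it applies is known.

**Assumption 2.** Fix $h>0$ and $1\le m\le r$. Let $Y_k$ be the vector $(y,\dots,y^{(r-m)})$, either evaluated at $kh$ or averaged over $[(k-1)h,kh]$. The $k$-th *reading* is $\Phi(Y_k)$. For some $\delta\ge0$, the map $\Phi$ takes a single value, called *saturated*, whenever all components of its argument are at least $\delta$. Otherwise $\Phi$ is arbitrary.

The case $m=r$ is an output sensor, such as a sign, a saturation or a finite-range quantizer. For $r=n+1$, the case $m=2$ covers saturating sensors on all of $x_1,\dots,x_n$.

A *controller* selects a bounded measurable $v$ on $[kh,(k+1)h)$ from the readings up to time $kh$. It may also use a random seed, which is independent of the disturbance.

**Definition 1.** Fix a floor $L_0>0$. A controller has *factor* $C$ and *ultimate bounds* $\gamma_0,\dots,\gamma_{r-1}$ (finite, nondecreasing functions) if the following holds. For every initial state, every $L\ge L_0$ and every $w$ satisfying Assumption 1 with this $L$, almost surely

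$$\limsup_{t\to\infty}|v|\le CL,\qquad \limsup_{t\to\infty}|y^{(i)}|\le\gamma_i(L),\quad 0\le i<r.$$

**Remark 1.** These bounds depend only on the eventual size of $w$, so the controller must forget old disturbances. This is automatic for a time-invariant loop whose ultimate bounds do not depend on the initial state of plant and controller, since the loop can be restarted at a late time. The ultimate bound stated in [1] has this independence.

Our goal is to find the slowest possible growth of $\gamma_i$ for a given $C$.

## III. Limit of Accuracy for Adaptive SMC with Unknown Bound on Uncertainty

**Theorem 1.** *Under Assumptions 1 and 2, let a controller have factor $C>1$ and ultimate bounds $\gamma_i$, and put $\nu=\nu_m(C)$. Then there is $c>0$ such that, for all sufficiently large $L$,*

$$\gamma_i(L)\ge c\,L^{1+(r-i)/\nu},\qquad 0\le i<r. \tag{3}$$

The reason is that a run of saturated readings may also come from a small disturbance. The gain can therefore grow only as fast as such explanations are ruled out.

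*Proof.* Rescale time and amplitude so that $h=L_0=1$. Fix an initial state and a large integer $N$.

*Step 1: making the asymptotic bounds hold from a common time.* We adapt the locking-sequence argument of Blum and Blum [15]. For $\ell\in\{1,\dots,N\}$, an *$\ell$-violation* is a failure of

$$|v|\le C\ell+1,\qquad |y^{(i)}|\le\gamma_i(\ell)+1\quad(0\le i<r). \tag{4}$$

A *prefix* is a bounded disturbance on an interval $[0,t]$ of integer length. It is *$\ell$-locked* if, for every continuation bounded by $\ell$, the probability of an $\ell$-violation after $t$ is at most $1/(2N)$.

Every prefix can be extended to an $\ell$-locked one by a piece bounded by $\ell$. Otherwise we could append infinitely many pieces bounded by $\ell$, each of finite positive integer length and each containing an $\ell$-violation with probability above $1/(2N)$. By causality and the reverse Fatou lemma, violations would occur at arbitrarily late times with probability at least $1/(2N)$. This contradicts Definition 1.

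An $\ell$-locked prefix stays $\ell$-locked when extended by a piece bounded by $\ell$. We can therefore lock the levels $N,N-1,\dots,1$ in this order. Move the time origin to the end of the resulting prefix. By a union bound, there is a seed for which each continuation $w\equiv\ell$, $1\le\ell\le N$, satisfies (4) for all $t\ge0$. Fix this seed.

*Step 2: the response to saturated readings.* Let $v^*$ be the control produced when all readings after time $0$ are saturated. Define $\psi$ by $\psi^{(r)}=-v^*$ and $\psi^{(i)}(0)=-y^{(i)}(0)$ for $i<r$, and put

$$y_\ell(t)=\ell\,t^r/r!-\psi(t).$$

If $y_\ell$ gives saturated readings at times $1,\dots,k$, then $(y_\ell,v^*)$ is the true response to $w\equiv\ell$ up to time $k+1$. In particular $y_1$ is the true output on $[0,1]$. Hence $|\psi^{(i)}|\le M:=2+\max_j\gamma_j(1)$ on $[0,1]$ for $i<r$.

Put $E=\big(C(r!\delta+1)+1\big)/(C-1)$, and let $\phi$ be the $r$-fold integral from $0$ of

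$$\phi^{(r)}(t)=CBt^\nu-E.$$

Choose $B\ge E+(r+1)!(M+\delta)$ so large that $\phi^{(i)}(1)\ge M$ for all $i<r$. This choice does not depend on $N$. By (1),

$$\phi^{(r-m)}(t)=(Bt^\nu-E)\,t^m/m!. \tag{5}$$

*Step 3: comparison.* We claim that, for every integer $k\ge1$ with $Bk^\nu\le N$,

$$\psi^{(i)}\le\phi^{(i)}\ \text{ on }[1,k],\qquad 0\le i<r. \tag{6}$$

This holds for $k=1$. Assume it for $k$, and set $\ell_k=\lceil Bk^\nu-E+r!\delta\rceil$. Then $B-E\le\ell_k\le N$.

Let $\ell_k\le\ell\le N$ and $f=\ell t^r/r!-\phi$. By (5), $f^{(r-m)}\ge r!\delta\,t^m/m!$ on $[0,k]$. Integrating from $0$ and using (6) gives

$$y_\ell^{(i)}\ge f^{(i)}\ge\delta\ \text{ on }[1,k],\qquad i\le r-m.$$

The averages of these derivatives of $y_\ell$ over $[0,1]$ are at least $\ell/(r+1)!-M\ge\delta$. Thus the readings $1,\dots,k$ are saturated under $w\equiv\ell$, for either kind of sensor.

Applying (4) with $\ell=\ell_k$ gives, on $[k,k+1]$,

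$$\psi^{(r)}\le C\ell_k+1\le CBk^\nu-CE+C(r!\delta+1)+1=CBk^\nu-E\le\phi^{(r)}.$$

Integration extends (6) to $[1,k+1]$, which proves the claim.

*Step 4: the largest disturbance.* Take $k=\lfloor(N/(2CB))^{1/\nu}\rfloor$. By Step 3, $y_N$ is the true output under $w\equiv N$ up to time $k$. Since $\phi^{(r)}\le N/2$ on $[0,k]$, (4) and (6) give

$$\gamma_i(N)+1\ge y_N^{(i)}(k)\ge\frac{N\,k^{r-i}}{2\,(r-i)!}.$$

This proves (3) for large integers. Monotonicity of $\gamma_i$ gives it for all large $L$. ∎

**Remark 2.** A controller with factor $1$ also has every larger factor, and $\nu_m(C)\to0$ as $C\downarrow1$. Without overestimation, the ultimate bounds therefore grow faster than every power of $L$. The exponents in (3) do not depend on the sampling period or on the resolution of the sensor within its range.

## IV. Adaptive SMC of Arbitrary Order Attaining the Limit with One Sign per Sample

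In this section the readings are $\operatorname{sgn}(y(kh)+\xi_k)$, where $\xi_k$ is a measurement error of unknown size.

**Theorem 2.** *For every $r\ge1$ there is $C_0(r)$ with the following property. Let $C\ge C_0(r)$, $\nu=\nu_r(C)$ and $h,L_0>0$, and apply the deterministic controller below. Suppose that $L\ge L_0$, and that $|w|\le L$ and $|\xi_k|\le h^rL$ from some time on. Then, from every initial state, after a finite time*

$$|v|\le CL,\qquad |y^{(i)}|\le c_{r,C}\,L\,\big[h\,(L/L_0)^{1/\nu}\big]^{r-i},\quad 0\le i<r. \tag{7}$$

**The controller.** Put $\beta=\nu+r$. There are two positive integer parameters, $\kappa=\kappa(r)$ and $s_0=s_0(r,C)$, which are fixed in the proof. Rescale time and amplitude so that $h=1$ and $L_0=s_0^\nu$. Define

$$\Psi(s)=s^\beta/r!,\qquad\text{so that}\quad\Psi^{(r)}(s)=Cs^\nu.$$

The controller generates a $C^{r-1}$ signal $q$ with zero initial data and applies $v=-q^{(r)}$. Thus $y=\eta-q$, where $\eta$ is unknown and $\eta^{(r)}=w$.

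It stores a polynomial $P$ of degree less than $r$, which predicts $\eta$, and a *clock* $s$, which runs at unit rate except when reset. A *leg* is a time interval on which $q-P$ is the polynomial of degree less than $2r$ joining its current derivatives of orders $0,\dots,r-1$ to prescribed final ones. The controller starts a sweep with $P=0$ and $s=s_0$.

1. **Sweep.** For a sweep begun at clock value $s$, put
$$A=\Psi(s),\quad\theta=s/\beta,\quad D=\lceil\kappa\theta\rceil,\quad s^+=s+(2r+1)D.$$
Run $2r$ legs of length $D$. The $j$-th leg ends with $q-P$ at rest at $2(-1)^jA$. The sweep *passes* if the reading at the end of leg $j$ is $(-1)^{j+1}$ for every $j$. Otherwise it *fails*.

2. **Update after a pass.** In each of the $r$ even legs, take the first sampling instant with reading $-1$. Replace $P$ by the polynomial interpolating $q$ at these instants. Reset the clock to $\max\{s_0,s-1\}$, where $s$ is its value at the start of the sweep. Begin a new sweep.

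3. **Pursuit after a failure.** Let $\rho=(-1)^j$, where $j$ is the first leg that ended with a wrong reading. Run one more leg of length $D$, ending with the derivatives of $\rho\Psi$ at $s^+$. Then follow $q=P+\rho\Psi(s)$, with $s$ the running clock. Stop at the first reading equal to $-\rho$, counting the reading at the end of the extra leg, and begin a new sweep.

*Proof of Theorem 2.* Constants $c$ depend only on $r$. Constants $K$ may also depend on $\kappa$ and $\beta$, but not on $s_0$ or $L$. We choose $\kappa$ first, then a lower limit $\beta_0(r)$ for $\beta$, and finally $s_0$. By (1), the condition $\beta\ge\beta_0(r)$ has the form $C\ge C_0(r)$.

We require $\beta\ge24r\kappa$ and $s_0\ge\beta$ from the outset. With $R=\exp(6r\kappa)$, every sweep then satisfies

$$\kappa\theta\le D\le2\kappa\theta,\quad (2r+1)D\le s/4,\quad (s^+)^\nu\le Rs^\nu,\quad \Psi(s+1)\le3\Psi(s). \tag{8}$$

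*Step 1: the gain used.* Let $f=q-P$ on a leg of length $D$, and suppose $|f^{(i)}|\le B\theta^{-i}$ at both ends for $i<r$. Rescaling Hermite's interpolation formula from $[0,1]$ gives

$$|f|\le cB\kappa^r,\qquad |f^{(r)}|\le cB\sum_{i<r}D^{i-r}\theta^{-i}\le cB\theta^{-r}/\kappa. \tag{9}$$

On the even legs of a sweep, which go from rest to rest, we have the better bounds $|f|\le cA$ and $|\dot f|\le cA/D$. The interpolation instants are at least $D$ apart. Lagrange's formula therefore shows that an update satisfies

$$|(P_{\rm new}-P_{\rm old})^{(i)}|\le cAD^{-i}\quad\text{throughout the passed sweep}. \tag{10}$$

On every leg of a sweep we may take $B=cA$. Only the first leg needs checking. After a pursuit, use $\Psi^{(i)}(s)\le A\theta^{-i}$. After an update, use (8) and (10). On the extra leg we may take $B=2\Psi(s^+)$.

Since $\beta\ge2r$ and $s^+\le2s$,

$$Cs^\nu\ge2^{-r}A\theta^{-r},\qquad C(s^+)^\nu\ge4^{-r}\Psi(s^+)\theta^{-r}.$$

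By (9), we can now fix $\kappa(r)$ so large that:

- $|v|\le Cs^\nu$ during a sweep begun at $s$;
- $|v|\le C(s^+)^\nu$ during its extra leg.

During the rest of a pursuit, $|v|=Cs^\nu$ at the running clock.

*Step 2: passes recur.* Suppose that no sweep passes after some time. Then $P$ is fixed, $t-s$ is constant, and $\eta-P=O(t^r)=o(\Psi(s))$. The errors $\xi_k$ are bounded. Hence every pursuit ends and every sufficiently late sweep passes, a contradiction.

From now on, consider only times after a passed sweep that began when the bounds on $w$ and $\xi_k$ were already in force.

*Step 3: the prediction error.* Let the latest passed sweep have begun at time $t_1$, with parameters $s_1,A_1,D_1$. At a later time $t$, put $e=\eta-P$ and $\Delta=t-t_1$, and let $s$ be the running clock. Then $s\ge s_1-1+\Delta-2rD_1$, so (8) gives

$$s_1\le s+1,\qquad\Delta\le s-s_0/2. \tag{11}$$

At each interpolation instant $\tau_j$ the reading changes from $+1$ to $-1$. Hence $|y(z_j)|\le L$ for some $z_j\in[\tau_j-1,\tau_j]$. Also $(q-P)(\tau_j)=0$, and $|\dot q-\dot P|\le cA_1/D_1$ on that leg by (10). Therefore

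$$|e(z_j)|\le L+cA_1/D_1.$$

Let $Q$ be the polynomial of degree less than $r$ interpolating $e$ at the points $z_j$, which are at least $D_1$ apart. For $i<r$, Lagrange's formula and (11) give

$$|Q^{(i)}(t)|\le c(L+A_1/D_1)\,D_1^{1-r}\Delta^{r-1-i}\le K(L+s^\nu)s^{r-1-i}.$$

The function $e-Q$ has $r$ zeros in $[t_1,t]$, and its $r$-th derivative is $w$. By Rolle's theorem and the interpolation remainder formula, $|(e-Q)^{(i)}(t)|\le L\Delta^{r-i}/(r-i)!$. Taking $s_0\ge K$, we obtain

$$|e|\le\frac{L\Delta^r}{r!}+K(L+s^\nu)s^{r-1},\qquad|\dot e|\le2(L+s^\nu)s^{r-1}. \tag{12}$$

*Step 4: if a pursuit reads $\rho$ at clock value $s$, then $(s+1)^\nu\le L$.* Such a reading gives $\rho e\ge\Psi(s)-L$. Suppose that $L<(s+1)^\nu$. Since $(s+1)^\nu\le s^\nu(1+2\nu/s)$, (11) and (12) yield

$$s^\beta\le(s+1)^\nu(s-s_0/2)^r+Ks^{\beta-1}\le s^\beta+(2\nu+K-s_0/2)\,s^{\beta-1}.$$

This is impossible once $s_0>4\nu+2K$.

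*Step 5: if a sweep begun at $s$ fails, then $(s^+)^\nu\le L$.* Suppose instead that $L<(s^+)^\nu$. Then $L\le Rs^\nu$, so $L\le A/4$ for large $s_0$. We show that the sweep passes.

First we find a time, no earlier than the latest update and at most $2rD$ before the sweep begins, at which $|e|\le5A/4$.

If the sweep directly follows an update, take its starting time. There $\Delta\le8r\kappa s/\beta$, and (12) gives

$$|e|\le\big(R(8r\kappa/\beta)^r+K/s\big)A\le A$$

for large $\beta_0$ and $s_0$.

If the sweep follows a pursuit, the reading that ended the pursuit gives $\rho e\le A+L$. At most $2rD$ earlier there was a reading $\rho$ with $\rho(q-P)\ge0$. It is either the preceding pursuit reading or the wrong reading of the preceding sweep. At that time $\rho e\ge-L$. By continuity, $|e|\le A+L\le5A/4$ somewhere between these two times.

From the time just found to the end of the sweep, at most $4rD\le8r\kappa s/\beta$ elapses, and the clock stays below $s^+$. By (8) and (12), $|\dot e|\le4Rs^\nu(2s)^{r-1}$ on this interval. Hence $e$ varies by at most $cR\kappa A/\beta$. This is at most $A/4$ for large $\beta_0(r)$, because $R$ and $\kappa$ depend only on $r$.

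Thus $|e+\xi_k|\le7A/4$ at every sample of the sweep. At the end of leg $j$, the quantity $y+\xi_k=e+\xi_k-2(-1)^jA$ therefore has sign $(-1)^{j+1}$. The sweep passes, as claimed.

*Step 6: conclusion.* Put $\bar s=L^{1/\nu}\ge s_0$. By Step 5, a sweep begun above $\bar s$ passes, and the next one begins one unit lower. By Steps 4 and 5, every extra leg and every pursuit ends at a clock value at most $\bar s$. So after a finite time all sweeps begin at clock values at most $\bar s$, and Step 1 gives $|v|\le C\bar s^\nu=CL$.

The clock then stays below $2\bar s$. By (9) and (12),

$$|y|\le|e|+|q-P|\le K\bar s^\beta=KL\bar s^r.$$

Moreover $|y^{(r)}|\le(C+1)L$. On windows of length $\bar s$, Taylor's formula and equivalence of norms on polynomials give

$$|y^{(i)}|\le c\big(\bar s^{-i}\sup|y|+\bar s^{r-i}\sup|y^{(r)}|\big)\le KL\bar s^{r-i}.$$

Since $\bar s=s_0(L/L_0)^{1/\nu}$, undoing the scaling gives (7). ∎

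**Corollary 1.** *Let the readings be $\operatorname{sgn}y(kh)$, and let $\varepsilon>0$. Every controller with factor $C$ and $\gamma_0(L)=O(L^{1+\varepsilon})$ satisfies*

$$C\ge C^*(r,\varepsilon):=\prod_{j=1}^r\Big(1+\frac r{j\varepsilon}\Big).$$

*For each $r$, equality is attained for all sufficiently small $\varepsilon$.*

*Proof.* Remark 2 excludes $C\le1$. Theorem 1 with $m=r$ forces $\nu_r(C)\ge r/\varepsilon$, which is the stated inequality. For small $\varepsilon$ we have $C^*(r,\varepsilon)\ge C_0(r)$, and Theorem 2 applies. ∎

**Remark 3.** The constant $C_0(r)$ produced by the proof is large, and we have not optimized it. For $r\ge2$, we do not determine what is achievable when $1<C<C_0(r)$. We also do not claim that Theorem 1 is sharp when derivatives of $y$ are measured ($m<r$).

## V. Illustrative Example: A Sign-Only Disturbance Observer

For $r=1$ a single counter suffices, and every factor $C>1$ can be reached. Let $y=d-\hat d$ and $\sigma_k=\operatorname{sgn}(Y_k+\xi_k)$, where $Y_k$ is the sampled or averaged value of $y$. The noise-free averaged reading is the signal $\operatorname{sgn}(\omega(t)-\omega(t-h))$ of [1] at $t=kh$, with $\dot\omega=d-\hat d$.

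**Theorem 3.** *Let $C>1$ and $\nu=C-1$, and let $\mu\ge8(C+1)/\min\{1,\nu\}$ be an integer. Starting from any integer counter value at least $\mu$, set*

$$s_k=\begin{cases}s_{k-1}+1,&\sigma_k=\sigma_{k-1},\\ \max\{\mu,\,s_{k-1}-\mu\},&\sigma_k\ne\sigma_{k-1},\end{cases}\qquad \dot{\hat d}=CL_0\Big(\frac{s_k}{2\mu}\Big)^{\nu}\sigma_k\ \text{ on }[kh,(k+1)h).$$

*Suppose that $L\ge L_0$, and that $|\dot d|\le L$ and $|\xi_k|\le hL$ from some time on. Then after a finite time*

$$|\dot{\hat d}|\le CL,\qquad|d-\hat d|\le2\mu hL\,(L/L_0)^{1/(C-1)}.$$

*Proof.* Rescale so that $h=1$ and $L_0=(2\mu)^\nu$. The gain is then $g(s)=Cs^\nu$. Put $\bar s=L^{1/\nu}\ge2\mu$. For each large $k$ there is $z_k\in[k-1,k]$ with $Y_k=y(z_k)$, and so $\sigma_ky(z_k)\ge-L$.

Call a maximal block of equal readings a *run*. Every run is finite, since otherwise the growing gain would drive $\sigma_ky$ to $-\infty$. Consider a late run $\sigma_k=\dots=\sigma_{k+j}=\rho$. Let $a=s_{k-1}$, $b=s_k$ and $S=b+j$. Thus $a$ and $S$ are the largest counter values of the preceding run and of this one.

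If $j<\mu$, then $S\le\max\{2\mu-1,a-1\}$.

If $j\ge\mu$, then $a\le S$. We integrate $\rho\dot y$ from $z_{k-1}$, where $\rho y\le L$, to $z_{k+j}$, where $\rho y\ge-L$. The disturbance contributes at most $(j+2)L$. Before time $k$, the observer raises $\rho y$ by at most $2g(a)\le2g(S)$. After time $k$, it lowers $\rho y$ by at least

$$\sum_{i=0}^{j-2}g(b+i)\ge S^C-b^C-2g(S).$$

Consequently,

$$S^C-b^C-4CS^\nu\le(j+4)L. \tag{13}$$

Now $1-x^\nu\ge\min\{1,\nu\}(1-x)$ on $[0,1]$, and $b,j\ge\mu$. Hence

$$\frac{S^C-b^C}{S^\nu}=j+b\big(1-(b/S)^\nu\big)\ge j+\min\{1,\nu\}\frac{bj}{b+j}\ge j+4C+4.$$

With (13), this gives $S\le\bar s$.

In both cases $S\le\max\{\bar s,a-1\}$. So eventually $s_k\le\bar s$, and the gain is at most $CL$.

From then on, integration from $z_{k-1}$ gives $\rho y\le(j+2C+4)L$ on $[k,k+j+1]$. Every time in this interval is within $2$ of one of $z_k,\dots,z_{k+j}$, so also $\rho y\ge-(2C+3)L$. Since $j\le\bar s-\mu$ and $\mu\ge2C+4$, we obtain $|y|\le L\bar s=2\mu L(L/L_0)^{1/\nu}$. ∎

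**Remark 4.** By Theorems 1 and 3, the optimal error at first order grows like $L^p$, where $1/p+1/C=1$. For $C=2$, the optimal order is reached by a gain that rises at a constant rate during each run.

**Remark 5.** Raising the step on equal readings and lowering it on a change goes back to Jayant [12]. Alternating between expanding and contracting stages is the zooming idea used in [9], and testing both ends of a prediction interval appears in [14]. What the present designs add is the power-law schedule fixed by (1), together with the estimates showing that it keeps the gain within $CL$.

## VI. Performance Comparison

The trade-off needs both an unknown bound and a limited sensor, as the case $r=1$ shows.

- If $L$ is known, the relay $v=-CL\operatorname{sgn}y(kh)$ with $C>1$ eventually gives $|y|\le(C+1)hL$.
- If the sensor has unlimited range, the law $v=-y(kh)/h$ eventually gives $|v|\le L$ and $|y|\le hL$, without knowledge of $L$.

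Theorem 1 therefore does not conflict with the linear bound stated in [1] or the prescribed accuracy of [7], which use unsaturated measurements. It shows that neither kind of bound can be combined with a finite overestimation factor once the sensors are sampled and saturate.

The table lists the necessary factor $C^*(r,\varepsilon)$ for an output sensor.

| Ultimate bound | $r=1$ | $r=2$ | $r=3$ |
|---|---|---|---|
| $O(L^2)$ | 2 | 6 | 20 |
| $O(L^{3/2})$ | 3 | 15 | 84 |
| $O(L^{11/10})$ | 11 | 231 | 5456 |

Theorem 3 attains the column $r=1$. The other entries are lower bounds, since Theorem 2 proves attainment only when $C^*(r,\varepsilon)\ge C_0(r)$.

## VII. Case Study

Consider one principal axis of a rigid spacecraft, with the angle $\varphi$ taken as a real variable:

$$J\ddot\varphi=u+d.$$

The torque $u$ is continuous and the bound $L$ on $|\dot d|$ is unknown. This is (2) with $y=J\varphi$ and $r=3$.

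With a sampled saturating angle sensor, an ultimate pointing error $O(L^2)$ requires an overestimation factor of at least $20$ in the torque rate. Adding a saturating rate gyro gives $m=2$ in Theorem 1. The same accuracy still needs $\nu\ge3$, and hence a factor of at least $10$.

Conversely, for every sufficiently small $\varepsilon>0$, the sampled sign of the angle alone yields a pointing error $O(L^{1+\varepsilon})$ with continuous torque. The factor it uses is

$$\Big(1+\frac3\varepsilon\Big)\Big(1+\frac3{2\varepsilon}\Big)\Big(1+\frac1\varepsilon\Big).$$

No controller using only a sampled saturating angle sensor achieves this order of accuracy with a smaller factor.
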